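# A nearly quadratic sample size threshold for randomized experiments with missing outcomes and partially observed Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially observed covariates can remove the bias caused by missing outcomes. The guarantees of Zhao, Ding and Li require a model, for either response or outcome, in known functions of the observed covariates and their missingness indicators. We determine, up to logarithmic factors, the sample size $N$ needed when the outcomes are instead linear in the $K$ complete covariates. We assume Gaussian covariates that are missing completely at random, and outcomes with bounded second moments that are missing at random given the observed covariates. The response probabilities are bounded below and otherwise arbitrary. The eigenvalues of the covariate moment matrix may range between $K^{-24}$ and $K^{24}$, which allows near collinearity.

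If $N\le cK^2/\log^2K$, no estimator asymptotically improves on the worst-case error of the difference in respondent means, even by a constant factor. This holds when covariates are missing independently at any fixed positive rate. If $N\ge CK^2\log^5K$, a polynomial-time estimator has error of order $N^{-1/2}$ in probability, without estimating the response probabilities. With complete covariates, order $K$ units suffice.

## 1. Missing outcomes and missing covariates: a review and open questions

When outcomes are missing, covariate adjustment affects the bias of an experiment as well as its precision. Consider $N$ independent and identically distributed units. Unit $i$ has covariates $w_i\in\mathbb R^K$, potential outcomes $Y_i(1)$ and $Y_i(0)$ with means $\mu_1$ and $\mu_0$, and treatment $Z_i\sim\text{Bernoulli}(e)$. The target is $\tau=\mu_1-\mu_0$.

Let $R_i^Y$ indicate that $Y_i=Y_i(Z_i)$ is observed, in which case we call unit $i$ a respondent. Let $R_i^w\in\{0,1\}^K$ indicate the observed entries of $w_i$. The missingness indicator method fills the other entries with zeros and appends $R_i^w$, giving a vector $x_i^{\rm mim}$ (Zhao and Ding, 2024). Write $p_i=\mathbb P(R_i^Y=1\mid x_i^{\rm mim},Z_i)$.

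Zhao, Ding and Li (2024) assume that outcomes are missing at random given $(x_i^{\rm mim},Z_i)$, following Rosenbaum and Rubin (1984). They weight by a logistic estimate of $p_i$ and compare unadjusted, regression-adjusted and propensity-score-weighted estimators. For fixed $K$, all three are asymptotically normal around $\tau$ if the logistic model is correct. Otherwise, the regression-adjusted estimator is still consistent if the outcome is linear in $x_i^{\rm mim}$.

Linearity in $w_i$ does not imply linearity in $x_i^{\rm mim}$ (Jones, 1996). Even for Gaussian covariates, each of the $2^K$ missingness patterns has its own regression coefficients (Le Morvan et al., 2020a). Ayme et al. (2022) give minimax bounds for pattern-wise prediction. Wang et al. (2019) and Risebrow and Berrett (2026) study minimax estimation of regression coefficients with missing covariates. The latter allow missing outcomes, but require them to be missing completely at random and treat the covariate eigenvalue bounds as constants.

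Closest to our problem, Mayer et al. (2020) estimate treatment effects by conditioning on the observed covariates and the pattern. Their root-$N$ guarantee requires estimates of the propensity and outcome functions whose errors have product $o(N^{-1/2})$.

These results leave three questions. (i) Can linearity in the complete covariates replace the response model? (ii) How many units does this take? (iii) Does the root-$N$ rate require many more units than consistency? Table 1 summarizes our answers. Section 2 gives the lower bound and Section 3 the estimator. The proofs of the theorems are in the Supplementary Material.

**Table 1.** Best worst-case error under Assumption 1 below, with $\kappa=K^{24}$ and $N,K\to\infty$. The constant $b_\eta>0$ is defined in (1).

| Covariate missingness | Sample size | Error | Attained by |
|---|---|---|---|
| None | $N\ge CK$ | order $N^{-1/2}$ | least squares |
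| Independent, at a fixed rate | $N\le cK^2/\log^2K$ | $2b_\eta$ | respondent means |
| Completely at random | $N\ge CK^2\log^5K$ | order $N^{-1/2}$ | Algorithm 1 |

## 2. Covariate adjustment below the threshold

### 2.1. A linear outcome model in the complete covariates

Let $\tilde w_i=(1,w_i^\top)^\top$, with coordinates indexed by $0,\ldots,K$, and let $M=E(\tilde w_i\tilde w_i^\top)$. Fix $e,\eta\in(0,1)$ and $\sigma^2\ge1+1/\eta$. The bound $\kappa\ge2$ may grow with $N$ and $K$.

**Assumption 1.**

(i) $w_i$ is Gaussian, and the eigenvalues of $M$ lie in $[1/\kappa,\kappa]$.

(ii) $Z_i$, $R_i^w$ and $\{w_i,Y_i(1),Y_i(0)\}$ are mutually independent.

(iii) For $z=0,1$,
$$Y_i(z)=\mu_z+\gamma_z^\top(w_i-Ew_i)+\epsilon_i(z),$$
where $\epsilon_i(z)$ has mean zero and is independent of $w_i$. Also $\operatorname{var}(\gamma_z^\top w_i)\le1$ and $E\{Y_i(z)^2\}\le\sigma^2$.

(iv) $R_i^Y$ is independent of $\{Y_i(1),Y_i(0)\}$ given $(x_i^{\rm mim},Z_i)$, and $p_i\ge\eta$.

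Part (iv) keeps the missing-at-random condition of Zhao, Ding and Li (2024) and replaces their logistic model by a lower bound. It identifies $\tau$. Parts (i)–(iii) make the regression of the outcome on $x_i^{\rm mim}$ a known function of order $K^2$ parameters. The impossibility results of Robins and Ritov (1997), which concern unrestricted regressions, therefore do not apply.

With complete covariates, the problem is standard. Fit least squares to the respondents in each arm and average the predictions over all units. The respondents contain a completely random subsample of rate $\eta$, so their whitened Gram matrix is of order $N$ once $N\ge CK$. The error is then $O_{\mathbb P}(N^{-1/2})$, whatever the value of $\kappa$.

### 2.2. A lower bound with the exact constant

Let $\hat\tau_{\rm resp}$ be the difference between the two arms' unweighted respondent means. It ignores the covariates. For $s\sim\mathcal N(0,1)$, define $b_\eta>0$ by
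$$E(s-b_\eta)_+=\eta\,E(b_\eta-s)_+. \tag{1}$$
This is the largest bias that selection probabilities in $[\eta,1]$ can induce in a standard normal mean; compare Aronow and Lee (2013). For example, $b_{1/2}\approx0.276$.

**Theorem 1.** Fix $\rho\in(0,1)$. There are positive constants $c,C,K_0$, depending only on $\rho$, for which the following hold.

(i) Suppose $K\ge K_0$, $\kappa\ge K^{24}$ and $N\le cK^2/\log^2K$. For every estimator $\hat\tau$, there is a distribution satisfying Assumption 1, with independent Bernoulli$(\rho)$ entries of $R_i^w$, under which
$$\mathbb P(|\hat\tau-\tau|\ge2b_\eta)\ge\frac12-\frac CK .$$

(ii) Uniformly over $K$, $\kappa$ and the distributions satisfying Assumption 1,
$$|\hat\tau_{\rm resp}-\tau|\le2b_\eta+O_{\mathbb P}(N^{-1/2}).$$

Part (i) covers every method, including multiple imputation, likelihood methods and doubly robust estimators. Any fixed rate of covariate missingness thus raises the required sample size from order $K$ to at least order $K^2/\log^2K$. Part (ii) shows that the constant $2b_\eta$ is exact. Below this sample size, adjustment removes none of the worst-case selection bias, although the observed covariates fully account for the selection.

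The construction adapts additive secret sharing (Benaloh and Leichter, 1990). About half the covariates are divided into blocks of size of order $\log K$. A complete block reveals a prognostic variable $s_i$, but only to someone who knows a vector of order $K$ coefficients specific to that block. With high probability, every unit has a complete block, so response can effectively depend on $s_i$ while remaining at random. Yet no block is complete often enough for the analyst to learn its coefficients.

## 3. Covariate adjustment above the threshold

### 3.1. Overview and algorithm

Let $P_i$ be the matrix that selects the observed coordinates of $\tilde w_i$, including coordinate $0$. Let $\beta_z=E\{\tilde w_iY_i(z)\}$, whose coordinate $0$ is $\mu_z$. Under Assumption 1(i)–(iii), the regression within each pattern is linear, so
$$E\{Y_i(z)\mid x_i^{\rm mim}\}=(P_i\tilde w_i)^\top(P_iMP_i^\top)^{-1}P_i\beta_z. \tag{2}$$

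Using (2) poses two difficulties. First, pairwise sample moments are too noisy to invert when $M$ is nearly singular. We instead estimate $M+\lambda I$ for decreasing $\lambda$, using each estimate to weight the next and discarding patterns of high leverage. Second, inverting an estimate of $M$ creates bias. We remove it with a Neumann series whose factors come from independent batches of units.

These devices have precedents. Recursive preconditioning appears in Kapralov et al. (2014) and Kamath et al. (2019), and iterative leverage trimming in Dunagan and Vempala (2004). Agarwal et al. (2017) estimate inverses by Neumann series with independent factors, and Le Morvan et al. (2020b) use Neumann series for prediction with missing values. Robins et al. (2008) and Koltchinskii and Zhilova (2021) develop higher-order bias reduction. The step specific to our problem is Lemma S3, which bounds the joint error of all the pattern-specific inverses with no factor depending on $K$ or $\kappa$.

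Given a symmetric matrix $V$ with $P_iVP_i^\top$ positive definite, define
$$J_i=(P_iVP_i^\top)^{-1/2}P_i,\qquad g_i=J_i\tilde w_i,\qquad \mathcal X_i(H)=J_iHJ_i^\top,\qquad B_i=\mathcal X_i^*\mathcal X_i .$$
The vector $g_i$ is observed. The map $\mathcal X_i$ acts on symmetric matrices, and $\mathcal X_i^*$ is its adjoint for the Frobenius inner product. These quantities are recomputed whenever $V$ changes. We use two operations.

- The *fit* from a batch of units is the symmetric minimizer $H$ of $\sum_{i\in\text{batch}}\|g_ig_i^\top-\mathcal X_i(H)\|_F^2$ with least Frobenius norm.
- To *trim* a set of units at level $h$, delete a unit with $\operatorname{tr}(B^+B_i)>h$, and repeat until there is none. Here $B$ is the sum of $B_i$ over the current set, and $B^+$ is its pseudoinverse.

Set
$$d=K+1,\qquad \pi_0=\eta\min(e,1-e),\qquad \delta=\pi_0/8,\qquad L=1+\lceil\log_2(N\kappa^2/\delta)\rceil,$$
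$$h=10^{-6}\delta^2L^{-3},\qquad h_0=32dL/N,\qquad f_j=(j^{-2}+L^{-1})/8 .$$
Let $\lambda_j=2^{-j}\kappa/\delta$ for $0\le j<L$, and let $\lambda_L=0$.

**Algorithm 1.**

(i) Put all units in a pool and set $V=\lambda_0I$. For $j=1,\ldots,L$, trim the pool at level $h$, move each remaining unit independently into a new batch with probability $1/(8L)$, compute the fit $\hat M$ from that batch, and replace $V$ by $\hat M+\lambda_jI$.

(ii) Keep $V$ fixed from now on, and trim the pool at level $h$ again. Independently assign each remaining unit to one of $L$ new batches with probabilities $f_1,\ldots,f_L$, or otherwise leave it in the pool. Compute the fits $\hat M_1,\ldots,\hat M_L$.

(iii) Trim the remaining pool at level $h_0$, with $J_i^\top J_i$ in place of $B_i$. Call the result $\mathcal I_0$. For $i\in\mathcal I_0$, let $D_{ij}=I-\mathcal X_i(\hat M_j)$ and
$$Q_i=I+D_{i1}+D_{i1}D_{i2}+\cdots+D_{i1}\cdots D_{iL}.$$

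(iv) Drop the coordinates that no unit in $\mathcal I_0$ observes. For $z=0,1$, solve the linear equations
$$\sum_{i\in\mathcal I_0}R_i^Y1(Z_i=z)\,J_i^\top g_i\,(Y_i-g_i^\top Q_iJ_i\hat\beta_z)=0. \tag{3}$$
Return coordinate $0$ of $\hat\beta_1-\hat\beta_0$, denoted by $\hat\tau_{\rm alg}$. Return zero if any step is undefined.

The estimator is linear in the observed outcomes. Its number of arithmetic operations is polynomial in $N$, $K$ and $\log\kappa$.

### 3.2. Finite-sample justification of Algorithm 1

**Theorem 2.** There are constants $C_0,C$, depending only on $(e,\eta,\sigma^2)$, such that the following holds. Under Assumption 1, if $N\ge C_0K^2\log^5(N\kappa)$, then for all $t\ge1$,
$$\mathbb P\left(|\hat\tau_{\rm alg}-\tau|>\frac t{\sqrt N}\right)\le\frac C{t^2}+C\left\{\frac{K^2\log(N\kappa)}N\right\}^{1/2}.$$

The last term is $O(\log^{-2}N)$, so the estimator is uniformly root-$N$ consistent. This rate is optimal already for normal outcomes with no missing data. The distribution of $R_i^w$ is arbitrary and unknown. There need be no complete case, and no pattern need occur twice.

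To combine the theorems, let $K=\lceil N^r\rceil$ and $\kappa=K^a$, with fixed $r>0$ and $a\ge24$. If $r>1/2$, no estimator is uniformly consistent under Assumption 1. If $r<1/2$, the root-$N$ rate is attained. Consistency and the root-$N$ rate therefore have the same threshold exponent. By comparison, a product-rate condition applied to two models with $K^2$ parameters, each estimated at rate $K/\sqrt N$, would require $r<1/4$.

## 4. An example with two covariates

The estimators of Zhao, Ding and Li (2024) need not be consistent under Assumption 1, even for fixed $K$. Let $w_{i1},w_{i2}$ be standard normal with correlation $\sqrt3/2$, each observed independently with probability $2/3$. Let $Y_i(1)=w_{i2}$ and $Y_i(0)=0$, so $\tau=0$. Set $p_i=1/2+\chi_i/4$, where
$$\chi_i=\begin{cases}\operatorname{sign}(w_{i1}),&R_i^w=(1,0),\\ -\operatorname{sign}(w_{i1}-\sqrt3\,w_{i2}/2),&R_i^w=(1,1),\\ 0,&\text{otherwise.}\end{cases}$$

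The variable $w_{i1}-\sqrt3\,w_{i2}/2$ has standard deviation $1/2$ and is independent of $w_{i2}$. Hence
$$E(\chi_iR_{i1}^ww_{i1})=\left(\frac29-\frac49\cdot\frac12\right)\sqrt{\frac2\pi}=0 .$$
By symmetry and independence, $\chi_i$ is also orthogonal to the constant and to the other entries of $x_i^{\rm mim}$.

The fitted logistic model on $(1,x_i^{\rm mim},Z_i,Z_ix_i^{\rm mim})$ therefore converges to the constant $1/2$, and the respondents are balanced on $x_i^{\rm mim}$. All three estimators converge to $2E(p_iw_{i2})=\sqrt{6/\pi}/18\approx0.077$. Theorem 2 applies to this example with $\eta=1/4$.

## 5. Further discussion on the role of the response model

Theorem 1 does not conflict with the results of Zhao, Ding and Li (2024), whose response model is logistic in *known* functions of the data. That restriction matters more than the link. Our construction works with any nondecreasing link. With the logistic link, $p_i$ is exactly logistic in the ideally imputed covariates $E(w_i\mid x_i^{\rm mim})$, and the error in Theorem 1(i) is replaced by another positive constant. In that version $p_i$ is not bounded below, but $E(1/p_i)\le1+\exp(1/2)$.

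Our results have three limitations. First, the lower bound uses nearly collinear covariates. We have not optimized the exponent $24$ or determined the threshold for bounded $\kappa$. Second, Theorem 2 removes the response model but requires Gaussian covariates that are missing completely at random, neither of which Zhao, Ding and Li need. Third, its tuning constants are conservative, and we do not prove asymptotic normality or efficiency.

# Supplementary Material

Section S1 states and proves three lemmas. Section S2 proves Theorem 1, and Section S3 proves Theorem 2.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\iota_k$ for the $k$th coordinate vector. We use four standard facts.

**(F1)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, the least singular value is below $\sqrt a-\sqrt b-x$ with probability at most $\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13).

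**(F2)** A polynomial $X$ of degree at most two in Gaussian variables satisfies $(E|X|^r)^{1/r}\le(r-1)(EX^2)^{1/2}$ for $r\ge2$ (Janson, 1997, Chapter 5).

**(F3)** Suppose independent positive semidefinite $D\times D$ matrices have norms at most $h$, and their sum has mean $fI$. Then the sum dominates $fI/2$ except with probability at most $D\exp\{-f/(8h)\}$ (Tropp, 2012, Theorem 1.1).

**(F4)** The variance of a function of independent inputs is at most the sum, over the inputs, of its expected conditional variance given all the other inputs. This is the Efron–Stein inequality.

## S1. Lemmas

**Lemma S1.** Consider at most $N$ positive semidefinite $D\times D$ matrices $B_i$. Suppose each vanishes outside a principal submatrix whose eigenvalues lie in $[a,a']$, with $a>0$. Trimming at any level $h>0$ deletes at most $2Dh^{-1}\log(1+Na'/a)$ of them.

*Proof.* The range of the current sum $B$ is a coordinate subspace, on which $B\succeq aI$. Thus a deleted index satisfies
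$$\operatorname{tr}\{(B+aI)^{-1}B_i\}\ge\tfrac12\operatorname{tr}(B^+B_i)>h/2.$$
For $0\preceq A\preceq I$ we have $\det(I-A)\le\exp(-\operatorname{tr}A)$. Taking $A=(B+aI)^{-1/2}B_i(B+aI)^{-1/2}$ shows that each deletion multiplies $\det(I+B/a)$ by at most $\exp(-h/2)$. This determinant starts at no more than $(1+Na'/a)^D$ and never falls below one. ∎

In the next two lemmas, the patterns, $V$, a set $\mathcal I$ of units and its batches are fixed. The $w_i$ are independent with the distribution in Assumption 1(i). Let $B=\sum_{i\in\mathcal I}B_i$, and assume $\operatorname{tr}(B^+B_i)\le h$ for all $i\in\mathcal I$. Call a batch $\mathcal I'\subseteq\mathcal I$ *$f$-adequate* if $\sum_{i\in\mathcal I'}B_i\succeq fB/2$.

**Lemma S2.** Suppose $\mathcal X_i(M)\preceq2I$ for all $i\in\mathcal I$. Let $\hat M$ be the fit from an $f$-adequate batch, and put $\Delta_i=\mathcal X_i(\hat M-M)$ for $i\in\mathcal I$. Then $E\Delta_i=0$. For fixed matrices $C_i$ and $r\ge2$,
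$$E\Big(\sum_{i\in\mathcal I}\langle C_i,\Delta_i\rangle\Big)^2\le\frac{16}f\sum_{i\in\mathcal I}\|C_i\|_F^2, \tag{S1}$$
$$E\|\Delta_i\|_F^2\le\frac{16h}f,\qquad (E\|\Delta_i\|_F^r)^{1/r}\le r\Big(\frac{16h}f\Big)^{1/2}. \tag{S2}$$

*Proof.* Write $\tilde w_i=A(1,u^\top)^\top$, with $u$ standard Gaussian and $AA^\top=M$. For symmetric $H$, expanding the quadratic form gives
$$\operatorname{var}(\tilde w_i^\top H\tilde w_i)\le2\|A^\top HA\|_F^2 .$$
Take $H=J_i^\top CJ_i$ with $C$ symmetric, and use $\|J_iA\|^2\le2$. It follows that $\Xi_i=g_ig_i^\top-\mathcal X_i(M)$ has mean zero and covariance operator at most $8I$.

Let $B'=\sum_{i\in\mathcal I'}B_i$. It has the same kernel as $B$, and every $\mathcal X_i$ with $i\in\mathcal I$ vanishes on that kernel. The normal equations therefore give
$$\Delta_i=\mathcal X_i\,(B')^+\sum_{k\in\mathcal I'}\mathcal X_k^*\Xi_k ,$$
which has mean zero.

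Let $\mathcal X$ stack the maps $\mathcal X_i$, so that $B=\mathcal X^*\mathcal X$. The array $(\Delta_i)_{i\in\mathcal I}$ has covariance at most
$$8\mathcal X(B')^+\mathcal X^*\preceq(16/f)\,\mathcal XB^+\mathcal X^* .$$
The operator $\mathcal XB^+\mathcal X^*$ is an orthogonal projection whose $i$th diagonal block has trace $\operatorname{tr}(B^+B_i)\le h$. This proves the first part of (S2). It also proves (S1), since symmetrizing $C_i$ does not increase its norm. The second part of (S2) follows by applying (F2) to each entry of $\Delta_i$ and then Minkowski's inequality to the sum of the squared entries. ∎

**Lemma S3.** Use the constants of Algorithm 1. Suppose $D_i=I-\mathcal X_i(M)$ satisfies $\|D_i\|\le\delta$ for all $i\in\mathcal I$. Let $\hat M_1,\ldots,\hat M_L$ come from disjoint batches, with batch $j$ being $f_j$-adequate. Define $Q_i$ as in Algorithm 1 and put $Q_i^*=(I-D_i)^{-1}$. Then $E\|Q_i\|^2\le4$. For fixed vectors $a_i,y_i$ and an absolute constant $C$,
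$$E\Big\{\sum_{i\in\mathcal I}a_i^\top(Q_i-Q_i^*)y_i\Big\}^2\le C\sum_{i\in\mathcal I}\|a_i\|^2\|y_i\|^2. \tag{S3}$$

*Proof.* The arrays $(D_{ij})_{i\in\mathcal I}$ are independent over $j$. Since $f_j\ge1/(8L)$, Lemma S2 gives
$$ED_{ij}=D_i,\qquad E\|D_{ij}\|^2\le2\delta^2+256Lh\le1/4 .$$
For $0\le j\le L$, let $Q_i^{(j)}=I+D_{i,j+1}+\cdots+D_{i,j+1}\cdots D_{iL}$, with $Q_i^{(L)}=I$. Independence and Minkowski's inequality give
$$(E\|Q_i^{(j)}\|^2)^{1/2}\le\sum_{k\ge0}2^{-k}=2.$$
The case $j=0$ is the first claim.

Next, $EQ_i=\sum_{k=0}^LD_i^k$, so $\|EQ_i-Q_i^*\|\le2^{-L}\le1/N$. By Cauchy–Schwarz, the squared bias in (S3) is at most $N^{-1}\sum_i\|a_i\|^2\|y_i\|^2$.

For the variance, fix all batches except batch $j$. The part of $Q_i$ that depends on batch $j$ is $D_{i1}\cdots D_{i,j-1}D_{ij}Q_i^{(j)}$, which is linear in $D_{ij}$. By (S1), the conditional variance of $\sum_ia_i^\top Q_iy_i$ is at most
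$$\frac{16}{f_j}\sum_i\|a_i\|^2\,\|D_{i1}\cdots D_{i,j-1}\|^2\,\|Q_i^{(j)}\|^2\,\|y_i\|^2 .$$
By independence and $f_j\ge1/(8j^2)$, its expectation is at most $128j^24^{2-j}\sum_i\|a_i\|^2\|y_i\|^2$. These coefficients are summable over $j$, so (F4) completes the proof. ∎

## S2. Proof of Theorem 1

### S2.1. The construction

Throughout this section, $K$ is sufficiently large and constants depend only on $\rho$. Put
$$q=\lfloor\rho K/8\rfloor,\qquad t=K^{-6},\qquad \alpha_0=\frac{9\log^2K}{K\log(1/\rho)} .$$
Let $\ell$ be the largest integer with $\rho^\ell\ge\alpha_0$. Set $\alpha=\rho^\ell$ and $m=\lfloor K/(2\ell)\rfloor$. Then $\ell\le\log K/\log(1/\rho)$, $\alpha_0\le\alpha<\alpha_0/\rho$ and $m\ge K/(3\ell)$. For a small enough constant $c$ in the theorem,
$$m\alpha\ge3\log K,\qquad N\alpha\le q/4,\qquad N\le K^2. \tag{S4}$$

*Covariates.* The parameters are a $\lfloor K/2\rfloor\times q$ matrix $W$ and an $m\times q$ matrix $\Theta$ with rows $\theta_j^\top$. For each unit, draw independent standard Gaussian variables $s_i\in\mathbb R$, $u_i\in\mathbb R^q$ and $\xi_{i1},\ldots,\xi_{im}\in\mathbb R^\ell$. Let $\mathbf 1$ be the vector of $\ell$ ones, and let $\Pi=I-\mathbf 1\mathbf 1^\top/\ell$.

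Form $w_i$ by stacking $Wu_i$ and the $m$ blocks
$$\ell^{-1/2}(ts_i+\theta_j^\top u_i)\mathbf 1+\Pi\xi_{ij}\qquad(j=1,\ldots,m), \tag{S5}$$
padding with zeros to length $K$, and adding independent $\mathcal N(0,t^4)$ noise to every coordinate. Each coordinate is observed independently with probability $\rho$.

*Response and outcomes.* Let $G:\mathbb R\to[0,1]$ be nondecreasing with $EG(s_i)>0$. For given $(W,\Theta)$, put $\hat s_i=E(s_i\mid x_i^{\rm mim})$. Draw $R_i^Y$ with probability $p_i=G(\hat s_i)$, using an independent uniform variable.

Let $s_i^\circ$ be independent of all the preceding variables, with density proportional to $G(s)\exp(-s^2/2)$. For a sign $\varsigma\in\{-1,1\}$, set
$$Y_i(1)=\varsigma(s_i^\circ-s_i),\qquad Y_i(0)=-Y_i(1).$$
Then $\tau=2\varsigma Es_i^\circ$. For the theorem, take $G(s)=\eta+(1-\eta)1(s>b_\eta)$. Equation (1) gives $Es_i^\circ=b_\eta$.

*Verification of Assumption 1.* Suppose $\|W\|_F\le K$ and $\|\Theta\|_F\le K$. The vector $w_i$ is centered Gaussian. Its covariance is at least $t^4I=K^{-24}I$ and has trace at most $3K^2$, which gives (i). Parts (ii) and (iv) hold by construction.

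For (iii), joint normality makes $E(s_i\mid w_i)$ linear in $w_i$, with variance at most one and a residual independent of $w_i$. Also $E\{Y_i(z)^2\}=1+E(s_i^\circ)^2\le1+1/\eta$.

### S2.2. Proof of Theorem 1(i)

Give $W$ and $\Theta$ independent standard Gaussian entries. Let $\mathbb P_\varsigma$ be the resulting mixture distribution of all the observed data. We make two changes to this distribution, each costing $O(1/K)$ in total variation. The result will not depend on $\varsigma$.

**Replace $G(\hat s_i)$ by $G(s_i)$.** Let $W_i$ consist of the rows of $W$ whose covariates unit $i$ observes. Consider the event on which:

- $\|W\|_F\le K$ and $\|\Theta\|_F\le K$;
- every unit observes at least one block completely;
- every $W_i$ has full column rank and least singular value at least one.

The first condition fails with probability $O(K^{-2})$, by Chebyshev's inequality. The second fails with probability at most $N\exp(-m\alpha)\le1/K$. Each $W_i$ has at least $2q$ rows except with probability exponentially small in $K$, so (F1) and a union bound give the third. The event therefore has probability $1-O(1/K)$.

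Condition on parameters and patterns in this event, and let block $j$ be complete for unit $i$. Multiplying that block by $\ell^{-1/2}\mathbf 1^\top$ gives $ts_i+\theta_j^\top u_i$ plus noise of variance $t^4$. Applying $W_i^+$ to the observed covariates in the first group estimates $u_i$ with independent noise of covariance at most $t^4I$. Subtracting and dividing by $t$ estimates $s_i$ with mean squared error at most $t^2(1+K^2)$.

The conditional mean does at least as well, so $E(\hat s_i-s_i)^2\le2K^{-10}$. By Chebyshev's inequality and monotonicity,
$$E|G(\hat s_i)-G(s_i)|\le2K^{-4}+E\{G(s_i+K^{-3})-G(s_i-K^{-3})\}\le2K^{-3}.$$
The last step uses $\int\{G(s+x)-G(s-x)\}\,ds\le2x$ and the bound $(2\pi)^{-1/2}$ on the normal density. Using the same uniform variables for both response mechanisms, the replacement changes some $R_i^Y$ with probability at most $2NK^{-3}+O(1/K)=O(1/K)$.

**Delete $ts_i$ from (S5).** Let $\mathcal E_j$ be the set of units that observe block $j$ completely. Consider the event on which:

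- $|\mathcal E_j|\le q/2$ for every $j$;
- for every nonempty $\mathcal E_j$, the matrix with rows $u_i^\top$, $i\in\mathcal E_j$, has least singular value at least one;
- $\sum_is_i^2\le K^4$ and $\sum_i\|u_i\|^2\le K^4$.

This event has probability $1-O(1/K)$. The three conditions follow, respectively, from the binomial Chernoff bound with (S4), from (F1), and from Markov's inequality.

Condition on the patterns and all $(s_i,u_i)$ in this event. Condition also on $W$, the coordinate noise and all $(s_i^\circ,Z_i,R_i^Y)$. After the first change, $\Theta$ and the $\xi_{ij}$ remain independent standard Gaussian under this conditioning.

For each $j$, choose $\zeta_j\in\mathbb R^q$ of least norm such that $\zeta_j^\top u_i=s_i$ for all $i\in\mathcal E_j$. Then $\|\zeta_j\|\le K^2$. The residuals $r_{ij}=s_i-\zeta_j^\top u_i$ vanish on $\mathcal E_j$ and satisfy $\sum_ir_{ij}^2\le4K^8$.

For $i\notin\mathcal E_j$, let $k(i,j)$ be the first coordinate of block $j$ that unit $i$ misses. Define
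$$\theta_j^\dagger=\theta_j+t\zeta_j,\qquad \xi_{ij}^\dagger=\xi_{ij}+tr_{ij}\ell^{-1/2}\{\mathbf 1-\ell\,\iota_{k(i,j)}\},$$
with $\xi_{ij}^\dagger=\xi_{ij}$ for $i\in\mathcal E_j$. The vector in braces is fixed by $\Pi$ and equals one on every observed coordinate. Hence, on every observed coordinate, (S5) equals
$$\ell^{-1/2}(\theta_j^{\dagger\top}u_i)\mathbf 1+\Pi\xi_{ij}^\dagger .$$

Including the term $ts_i$ thus has the same effect on the data as translating the standard Gaussian vector $(\Theta,\xi)$. The squared length of this translation is at most
$$t^2m\{K^4+4(\ell-1)K^8\}\le2K^{-3}.$$
Translating a standard Gaussian vector changes its distribution in total variation by at most the length of the translation. Deleting $ts_i$ therefore costs $O(1/K)$, including the probability of the excluded event.

**Compare the two signs.** After both changes, the covariates and patterns are independent of all $(Z_i,R_i^Y,Y_i)$. Given $R_i^Y=1$, the variables $s_i$ and $s_i^\circ$ are independent and identically distributed, so their difference is symmetric. The distribution of the observed data is therefore the same for both signs. It follows that $\mathbb P_1$ and $\mathbb P_{-1}$ are within $O(1/K)$ in total variation.

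Conditioning the prior on $\|W\|_F\le K$ and $\|\Theta\|_F\le K$ preserves this bound. The two mixtures are then supported on distributions that satisfy Assumption 1, with $\tau=2b_\eta$ and $\tau=-2b_\eta$ respectively. For any estimator, randomized or not,
$$\mathbb P_1(\hat\tau\le0)+\mathbb P_{-1}(\hat\tau>0)\ge1-O(1/K).$$
Each of these events implies an error of at least $2b_\eta$. Some component of one mixture therefore has the stated error probability. ∎

### S2.3. Proof of Theorem 1(ii)

For standard normal $s$ and any random variable $p\in[\eta,1]$, equation (1) gives
$$E\{p(s-b_\eta)\}\le E(s-b_\eta)_+-\eta E(b_\eta-s)_+=0.$$
Applying this also to $-s$ yields $|E(ps)|\le b_\eta Ep$.

Under Assumption 1, $\epsilon_i(z)$ is independent of $x_i^{\rm mim}$, and $\gamma_z^\top(w_i-Ew_i)$ is centered normal with variance at most one. By part (iv), the population respondent mean in arm $z$ is therefore within $b_\eta$ of $\mu_z$. The sample respondent mean differs from it by $O_{\mathbb P}(N^{-1/2})$ uniformly, by Chebyshev's inequality, $p_i\ge\eta$ and $E\{Y_i(z)^2\}\le\sigma^2$. ∎

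## S3. Proof of Theorem 2

Constants now depend only on $(e,\eta,\sigma^2)$. We have $5\le L\le C\log(N\kappa)$ and $N\le2^L$. For large $C_0$, also $d^2\le N$.

Condition on all the patterns. By Assumption 1(ii), this does not change the distribution of the covariates, potential outcomes or treatments. Each trimming and batching decision depends only on the patterns, the algorithm's random draws and the covariates of earlier batches. Given these, the unused units remain independent with their original distributions given their patterns. We may therefore apply Lemmas S2 and S3 conditionally.

### S3.1. Accuracy of $V$ and size of $\mathcal I_0$

Put $M^{(j)}=M+\lambda_jI$. We claim that, with high probability, after round $j$ of step (i),
$$(1-\delta)P_iVP_i^\top\preceq P_iM^{(j)}P_i^\top\preceq(1+\delta)P_iVP_i^\top\quad\text{for every unit in the pool.} \tag{S6}$$
This holds for $j=0$ because $M\preceq\delta\lambda_0I$. Also $M^{(j)}\succeq M^{(j-1)}/2$ for every $j\ge1$. For $j=L$, this uses $\lambda_{L-1}\le1/\kappa$.

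Suppose (S6) holds at $j-1$. With the current $V$, it gives $\mathcal X_i(M)\preceq2I$ and $\mathcal X_i(M^{(j)})\succeq I/3$. After trimming, each matrix $(B^+)^{1/2}B_i(B^+)^{1/2}$ has norm at most $h$. Apply (F3) on the range of $B$. A batch drawn with probability $f\ge1/(8L)$ is $f$-adequate except with probability
$$d^2\exp\{-1/(64Lh)\}\le N3^{-3L}. \tag{S7}$$

For an adequate batch, apply Markov's inequality to (S2) with $r=3L$. Except with probability $N3^{-3L}$, every unit in the pool satisfies
$$\|\mathcal X_i(\hat M-M)\|\le9L(128Lh)^{1/2}\le\delta/6.$$
Consequently $\pm P_i(\hat M-M)P_i^\top\preceq(\delta/2)P_iM^{(j)}P_i^\top$. The new $V$ equals $M^{(j)}+(\hat M-M)$, so (S6) holds at $j$.

Bound (S7) also applies to the $L$ batches in step (ii). The total failure probability so far is at most $3LN3^{-3L}\le1/N$.

We next count the units removed from the pool. Under (S6), the eigenvalues of $P_iVP_i^\top$ lie in $[1/(2\kappa),4\kappa/\delta]$. In the standard orthonormal basis of symmetric matrices, $B_i$ is supported on the pairs of coordinates that unit $i$ observes. Lemma S1 therefore applies with $D\le d^2$ and $a'/a=(8\kappa^2/\delta)^2$, for which $\log(1+Na'/a)\le2L$.

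- The $L+1$ trimmings at level $h$ delete at most $4(L+1)d^2L/h\le CK^2L^5$ units. This is at most $N/8$ for large $C_0$.
- By Lemma S1 with $D=d$, the trimming at level $h_0$ deletes at most $4dL/h_0=N/8$ units.
- The number of units placed in batches is dominated by a binomial variable with success probability $1/8+\sum_jf_j\le11/24$. It exceeds $N/2$ with probability at most $C/N$.

Let $\mathcal H$ consist of the patterns, the algorithm's random draws and the covariates used in step (i). We have found an $\mathcal H$-measurable event, of probability at least $1-C/N$, on which the hypotheses of Lemma S3 hold and $|\mathcal I_0|\ge N/4$. From now on, condition on $\mathcal H$ in this event. All sums are over $\mathcal I_0$.

### S3.2. The estimating equations

Fix $z$ and put $A_i=R_i^Y1(Z_i=z)$. After the unobserved coordinates are dropped, $\Gamma=\sum_iJ_i^\top J_i$ is invertible. Set $U_i=J_i\Gamma^{-1/2}$ and $v=\Gamma^{-1/2}\iota_0$. Then
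$$\sum_iU_i^\top U_i=I,\qquad \|U_i\|_F^2\le h_0,\qquad \|v\|^2\le8/N. \tag{S8}$$
The second bound comes from the last trimming. For the third, (S6) gives $V_{00}\le2$, so Cauchy–Schwarz gives $\|J_iy\|^2\ge y_0^2/2$ for every $y$. Thus $\Gamma\succeq(N/8)\iota_0\iota_0^\top$.

By Assumption 1(ii) and (iv), the conditional mean of $A_i$ given $\{x_i^{\rm mim},Y_i(z)\}$ depends only on $x_i^{\rm mim}$ and lies in $[\pi_0,1]$. Let $F_i=E(A_ig_ig_i^\top)$. We have $E(g_ig_i^\top)=I-D_i$, and (2) equals $g_i^\top Q_i^*J_i\beta_z$. Hence
$$\pi_0(1-\delta)I\preceq F_i\preceq(1+\delta)I,\qquad E(A_ig_iY_i)=F_iQ_i^*J_i\beta_z. \tag{S9}$$
The second moment of (2) is $(J_i\beta_z)^\top Q_i^*J_i\beta_z\le\sigma^2$, so $\|J_i\beta_z\|^2\le2\sigma^2$.

Define
$$\hat T=\sum_iA_iU_i^\top g_ig_i^\top Q_iU_i,\qquad T=\sum_iU_i^\top F_iQ_i^*U_i,$$
$$\psi=\sum_iA_iU_i^\top g_i(Y_i-g_i^\top Q_iJ_i\beta_z).$$
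Let $\hat\mu_z$ be coordinate $0$ of $\hat\beta_z$. Whenever $\hat T$ is invertible, (3) gives $\hat\mu_z-\mu_z=v^\top\hat T^{-1}\psi$.

Since $\|Q_i^*-I\|\le\delta/(1-\delta)$, equations (S8) and (S9) imply
$$y^\top Ty\ge\Big\{\pi_0(1-\delta)-\frac{\delta(1+\delta)}{1-\delta}\Big\}\|y\|^2\ge\frac{\pi_0}2\|y\|^2 .$$
Thus $\|T^{-1}\|\le2/\pi_0$.

### S3.3. Moment bounds and conclusion

For fixed vectors $a_i,y_i$, we claim that
$$E\Big[\sum_i\big\{A_i(a_i^\top g_i)(g_i^\top Q_iy_i)-a_i^\top F_iQ_i^*y_i\big\}\Big]^2\le C\sum_i\|a_i\|^2\|y_i\|^2. \tag{S10}$$
Condition on the batches in step (ii). The summands are then independent. A Gaussian variable with any mean satisfies $EX^4\le3(EX^2)^2$, so the conditional variance is at most $C\sum_i\|a_i\|^2\|Q_iy_i\|^2$. The conditional mean is $\sum_i(F_ia_i)^\top(Q_i-Q_i^*)y_i$. The two bounds in Lemma S3 give (S10).

For a fixed vector $a$, take $a_i=U_ia$ and $y_i=U_i\iota_k$ in (S10), and sum over $k$. By (S8),
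$$E\|(\hat T-T)^\top a\|^2\le Ch_0\|a\|^2,\qquad\text{and hence}\qquad E\|\hat T-T\|_F^2\le Cdh_0. \tag{S11}$$

Next take $a_i=U_ia$ and $y_i=J_i\beta_z$ in (S10). By (S9), the centering terms there sum to the mean of $\sum_iA_i(a_i^\top g_i)Y_i$. This last sum has variance at most $C\|a\|^2$, because Assumption 1(iii) and the Gaussian fourth-moment bound give $E\{(a_i^\top g_i)^2Y_i(z)^2\}\le3\sigma^2E(a_i^\top g_i)^2$. Therefore
$$E(a^\top\psi)^2\le C\|a\|^2,\qquad E\|\psi\|^2\le Cd. \tag{S12}$$

Now set $a=(T^{-1})^\top v$. It is fixed given $\mathcal H$ and satisfies $\|a\|^2\le C/N$. By (S11), $\|\hat T-T\|\le\pi_0/4$ except with probability $Cdh_0$. On that event, $\|\hat T^{-1}\|\le4/\pi_0$ and
$$\hat\mu_z-\mu_z=a^\top\psi-a^\top(\hat T-T)\hat T^{-1}\psi .$$

The first term has second moment at most $C/N$, by (S12). The second is bounded in absolute value by $(4/\pi_0)\|(\hat T-T)^\top a\|\,\|\psi\|$. By Cauchy–Schwarz, (S11) and (S12), this bound has expectation at most $C(dh_0/N)^{1/2}$. Chebyshev's and Markov's inequalities give, for $t\ge1$,
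$$\mathbb P\Big(|\hat\mu_z-\mu_z|>\frac t{2\sqrt N}\,\Big|\,\mathcal H\Big)\le\frac C{t^2}+C(dh_0)^{1/2}+Cdh_0 .$$

Finally, $dh_0\le CK^2\log(N\kappa)/N$, which is at most one for large $C_0$. Adding the bounds for the two arms and the failure probability $C/N$ from Section S3.1 proves the theorem. ∎
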